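# When Fair Risk Minimization Creates Disparity: A Sharp Threshold and an Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair risk minimization with exponential Rényi mutual information (ERMI) penalizes an average of squared group disparities, but the trained model is judged by its worst group. We ask whether the penalty can make a nearly fair classifier unfair to one of the very groups that it protects, and by how much. We answer this for demographic parity in binary classification, with cross-entropy loss and an unrestricted model. Suppose that the unregularized classifier accepts every group at a rate within $\delta$ of $\pi$. As $\delta\to0$, the rates that regularization with weight $\lambda$ can impose on a group are exactly those $r$ with $(r-\pi)^2\le(2\lambda-1)_+\,r(1-r)$. Thus *the regularizer can turn a vanishing disparity into a constant one if and only if $\lambda>1/2$*. If every group has mass at least $1/k$, the worst-case amplification of a small disparity is $\Theta(1)$ below this threshold, $\Theta(\log k/\log\log k)$ at it, and $\Theta(k^{1/p})$ above it, where $p$ solves
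$$\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}=\frac1{\sqrt{2\lambda}}.$$
After rescaling $\lambda$, the same threshold and exponent govern every smooth $f$-divergence with $f''(1)>0$, including Shannon mutual information. A clipping step removes the dependence on $k$, at a cost that is optimal up to constants.

## 1 Introduction

A common way to train a fair classifier is to add to the loss a measure of dependence between the prediction and the sensitive attribute (Kamishima et al., 2011; Mary et al., 2019). Lowy et al. (2022) made this approach scalable. Their algorithm, FERMI, optimizes an ERMI-regularized risk with minibatches of any size, and they apply it with as many as $2^{18}$ groups. Baharlouei et al. (2024) extended it to other $f$-divergences. In this paper we study the classifier that these methods aim for. We ask: *if the unregularized classifier is already nearly fair to every group, how unfair can the regularized one be?*

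**Average and worst-group violation.** Lowy et al. train with ERMI and report the largest deviation of a group's acceptance rate from the overall rate. They connect the two by an inequality that loses the reciprocal of the smallest group mass. That loss can be reduced to its square root, and no further for an arbitrary classifier. But a minimizer is not an arbitrary classifier, and one might hope that it is never much less fair than the unregularized one. We show that this hope fails, and also that the square root is not the right answer at any fixed $\lambda$. See Table 1.

| Source | Range of $\lambda$ | Worst-group violation of the minimizer | Tight |
|---|---|---|---|
| From Lowy et al. (2022, App. C) | all | $O(\delta k)$ | no |
| One term of the variance; cf. Khani et al. (2019) | all | $O(\delta\sqrt k)$ | no |
| **This work** | $\lambda<1/2$ | $\Theta(\delta)$ | yes |
| **This work** | $\lambda=1/2$ | $\Theta(\min\{\delta^{1/3},\ \delta\log k/\log\log k\})$ | yes |
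| **This work** | $\lambda>1/2$ | $\Theta(\min\{1,\ \delta k^{1/p}\})$, with $2<p<\infty$ | yes |

*Table 1: Worst-case violation after regularization, when the initial disparity is at most $\delta$ and all groups have mass at least $1/k$.*

**Related work & contributions.** Kearns et al. (2018) show that a classifier can be unfair to subgroups that the fairness criterion omits. Lipton et al. (2018) show that fair learning without the sensitive attribute can hurt individuals inside a protected group. Here an entire group is hurt although the criterion includes it, and this happens even when all groups have nearly the same size. Khani et al. (2019) compare variance penalties with mass-weighted worst-group gaps, and Monteiro Paes et al. (2023) study the cost of auditing worst-group gaps. Both comparisons concern a given model. Menon & Williamson (2018) and Wei et al. (2020) describe optimal fair classifiers through group posteriors, and our Proposition 1 is a routine statement of that kind. We know of no earlier threshold or sharp amplification rate for the minimizer.

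Several of our tools come from analysis. Reducing an $L^p$ estimate for a symmetric Markov operator to a two-point inequality is a classical method (Liskevich & Perelmuter, 1995; Haase, 2015). The maximum in the abstract is a known constant from the study of the numerical index of $L^p$ (Martín et al., 2011). Our examples are modeled on radial eigenfunctions of homogeneous trees (Figà-Talamanca & Picardello, 1983). A similar mechanism limits the $L^p$ stability of least-squares projections on graded meshes (Crouzeix & Thomée, 1987).

We contribute the following.

1. We find the threshold $\lambda=1/2$ and the exact set of acceptance rates that ERMI regularization can produce from a vanishing disparity (Theorem 1).
2. We determine the worst-group violation up to constants, for every $\lambda$, jointly in $\delta$ and $k$ (Theorem 2).
3. We give a repair whose guarantee does not depend on $k$, and prove that its cost has the best possible order (Theorem 3).
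4. We show that other smooth $f$-divergences have the same threshold and exponent (Theorem 4).

## 2 Worst-Group Violation under ERMI Regularization

Let $X$ be a feature vector, $Y\in\{0,1\}$ a label, and $S$ a sensitive attribute with finitely many values, called groups, each of positive mass. A classifier is a measurable function $F$ of $X$ with values in $[0,1]$. It *accepts*, that is, predicts $\widehat Y=1$, with probability $F(X)$. Write
$$r_F(s)=\mathbb E[F(X)\mid S=s],\qquad q_F=\mathbb E F(X),\qquad \phi(t)=t(1-t).$$

**Definition 1 (ERMI and worst-group violation).** ERMI is the $\chi^2$-divergence of the law of $(\widehat Y,S)$ from the product of its marginals. For binary predictions, ERMI and the conditional demographic parity $L_\infty$ violation of Lowy et al. are
$$D(F)=\frac{\operatorname{Var}r_F(S)}{\phi(q_F)},\qquad \operatorname{dp}(F)=\max_s|r_F(s)-q_F|.$$
We set $D(F)=0$ if $q_F\in\{0,1\}$.

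Let $\mathcal L(F)=-\mathbb E[Y\log F+(1-Y)\log(1-F)]$, with natural logarithms. We study the minimizer over all classifiers,
$$F_\lambda=\arg\min_F\ \{J_\lambda(F):=\mathcal L(F)+\lambda D(F)\}.\tag{FRMI obj.}$$
The unregularized solution is $F_0=\eta$, where $\eta(X)=\mathbb P(Y=1\mid X)$.

**Definition 2 (balanced distribution).** Fix $\pi\in(0,1)$. A distribution of $(X,S,Y)$ is *$\delta$-balanced* if $|r_\eta(s)-\pi|\le\delta$ for every group $s$.

Throughout, $\lambda>0$ and $0<\delta\le\delta_0$. The positive constants $\delta_0,c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\pi$ and $\lambda$.

### 2.1 A Sharp Threshold for Creating Disparity

**Proposition 1.** *Suppose $0<\mathbb P(Y=1)<1$. The minimizer $F=F_\lambda$ exists, is almost surely unique, and satisfies*
$$\eta=F+2\lambda\,\frac{\phi(F)}{\phi(q_F)}\ \mathbb E[r_F(S)-\theta_F\mid X],\qquad \theta_F:=q_F+\big(\tfrac12-q_F\big)D(F).\tag{1}$$
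*Conversely, if $X$ takes finitely many values and $F$ satisfies (1) with $0<F<1$, then $F=F_\lambda$.*

Equation (1) shows the mechanism. Suppose that a group is accepted slightly too often, by an amount $w$. At features where this group dominates and $F\approx q_F$, the regularizer lowers $F$ by about $2\lambda w$. If few of the group's members have those features, this barely corrects its rate. But a smaller group concentrated on those features now has disparity about $-2\lambda w$, which it can pass on to a still smaller group. Along such a chain the disparity grows when $2\lambda>1$.

Call $r$ *attainable* if there are $\delta_n$-balanced distributions with $\delta_n\to0$, and groups $s_n$, such that $r_{F_\lambda}(s_n)\to r$. Along any such sequence the overall rate $q_{F_\lambda}$ tends to $\pi$ (Lemma 1).

**Theorem 1.** *The set of attainable rates is the interval*
$$I_\lambda=\{r\in[0,1]:\ (r-\pi)^2\le(2\lambda-1)_+\ r(1-r)\}.$$

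For $\lambda\le1/2$ this is the single point $\pi$. Lowy et al. suggest $\lambda\approx10$ as a starting value. With $\pi=1/2$, that gives $I_{10}\approx[0.013,\,0.987]$. So a group that was accepted half of the time, like every other group, can end up accepted about $1.3\%$ of the time.

**Remark 1.** Staying at or below the threshold makes the regularizer weak. Let $\operatorname{gap}(F)=\max_s r_F(s)-\min_s r_F(s)$. For $\lambda\le1/2$,
$$\operatorname{gap}(F_\lambda)\ge\frac{\operatorname{gap}(\eta)}{1+2\lambda+o(1)}\qquad\text{as }\delta\to0.$$
Hence a weight that cannot create disparity can at best halve a small one. On the other hand, if $S$ is a function of $X$, then $\operatorname{dp}(F_\lambda)\le C\delta$ for every $\lambda$. Amplification therefore requires groups that the features do not fully distinguish. Both claims are proved in Appendix A.

### 2.2 The Exact Rate of Amplification

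For $p\ge2$, define
$$M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.$$
For each $t\in(0,1)$ the fraction increases strictly with $p$. Thus $M_p$ increases continuously and strictly from $M_2=0$ towards $1$. For $\Lambda>1$, let $p_*(\Lambda)\in(2,\infty)$ be the solution of $\sqrt\Lambda\,M_p=1$.

Let $V_\lambda(k,\delta)$ be the supremum of $\operatorname{dp}(F_\lambda)$ over $\delta$-balanced distributions in which every group has mass at least $1/k$.

**Theorem 2.** *For all real $k\ge16$,*
$$V_\lambda(k,\delta)\asymp\begin{cases}\delta,&\lambda<1/2,\\[2pt] \min\Big\{\delta^{1/3},\ \delta\,\dfrac{\log k}{\log\log k}\Big\},&\lambda=1/2,\\[6pt] \min\{1,\ \delta\,k^{1/p_*}\},&\lambda>1/2,\end{cases}$$
*where $p_*=p_*(2\lambda)$. Moreover, if $\lambda>1/2$, every $\delta$-balanced distribution satisfies*
$$\mathbb P\big(|r_{F_\lambda}(S)-\pi|\ge T\big)\le C(\delta/T)^{p_*}\qquad\text{for all }T>0.\tag{2}$$

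The exponent $1/p_*$ increases from $0$ at the threshold to $1/2$ as $\lambda\to\infty$. It is exactly $1/4$ at $\lambda=4$, because $M_4=8^{-1/2}$, and about $0.34$ at $\lambda=10$.

The upper bound faces two difficulties. First, equation (1) is nonlinear, and the disparities need not be small. We handle this by a fractional linear change of variables, together with a reweighting of the distribution (Lemma 3). Second, the natural $L^p$ estimate degenerates exactly at $p=p_*$. A truncated test function gives the endpoint bound (2) with no logarithmic loss (Lemma 2).

**Remark 2.** Our examples have finitely many feature values and $0<F_\lambda<1$. They therefore apply to logistic regression on one-hot features, where every stationary point of the objective gives $F_\lambda$. They use only $O(\log k)$ groups. Splitting a group at random does not change the objective, so the lower bounds also hold with at most $k$ groups whose masses are all within a factor of two.

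### 2.3 An Optimal Repair

Bound (2) says that large disparities affect little mass, so they should be cheap to remove. For $R\ge1$, clip the regularized classifier to a band around the unregularized one:
$$F^R_\lambda=\min\{\eta+R\delta,\ \max\{\eta-R\delta,\ F_\lambda\}\}.$$
This rule does not use $S$ at prediction time.

**Theorem 3.** *Let $\lambda>1/2$, $p_*=p_*(2\lambda)$ and $R\ge1$.*

*(a) For every $\delta$-balanced distribution,*
$$\max_s|r_{F_\lambda^R}(s)-\pi|\le(R+1)\delta,\qquad \mathcal L(F^R_\lambda)\le\mathcal L(F_\lambda),\qquad D(F^R_\lambda)\le D(F_\lambda)+C\delta^2R^{2-p_*}.$$

*(b) If $R\delta\le c$, there is a $\delta$-balanced distribution on which every classifier $F$ with $\max_s|r_F(s)-\pi|\le(R+1)\delta$ satisfies $J_\lambda(F)\ge J_\lambda(F_\lambda)+c\,\delta^2R^{2-p_*}$.*

The initial ERMI is at most of order $\delta^2$. Since $p_*>2$, a large constant $R$ gives up an arbitrarily small amount on that scale. It protects every group, however small, and does not increase the loss.

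### 2.4 Beyond ERMI: Other $f$-Divergences

Let $f:(0,\infty)\to\mathbb R$ be convex and $C^3$ near $1$, with $f(1)=0$ and $f''(1)>0$. Let $D_f(F)$ be the $f$-divergence of the law of $(\widehat Y,S)$ from the product of its marginals. Define $V^f_\lambda$ as above, with $D_f$ in place of $D$. Constants may now also depend on $f$.

**Theorem 4.** *Let $\Lambda=\lambda f''(1)$ and $k\ge16$. If $\Lambda<1$, then $V_\lambda^f(k,\delta)\asymp\delta$. If $\Lambda>1$, then*
$$V_\lambda^f(k,\delta)\asymp\min\{1,\ \delta\,k^{1/p_*(\Lambda)}\}.$$

This covers the KL, reverse KL, Jensen–Shannon and squared Hellinger regularizers of Baharlouei et al. (2024). For Shannon mutual information the threshold is $\lambda=1$.

## 3 A Numerical Example

The effect is visible with four groups and an accurate classifier, in an example that can be checked by hand. The table gives the relative masses of the pairs $(S,X)$.

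| Group | $x_1$ | $x_2$ | $x_+$ | $x_-$ | Rate at $\lambda=0$ | Rate at $\lambda=10$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 0 | 0.50 | **0.25** |
| 2 | 20 | 0 | 260 | 220 | 0.54 | 0.53 |
| 3 | 0 | 20 | 220 | 260 | 0.46 | 0.47 |
| 4 | 0 | 1 | 0 | 0 | 0.50 | **0.75** |

Let $\eta=(\frac12,\frac12,1,0)$, so that the Bayes error is about $2\%$. We claim that $F_{10}=(\frac14,\frac34,1,0)$. At this classifier $q_F=\theta_F=\frac12$. The partial derivatives of $J_{10}$, per unit mass, are
$$\frac{-1/4}{3/16}+80\cdot\frac{-0.25+20(0.03)}{21}=0\ \text{ at }x_1,\qquad -1+80\cdot\frac{(260-220)(0.03)}{480}<0\ \text{ at }x_+.$$
The other two coordinates are symmetric, so convexity proves the claim. Regularization lowers ERMI from $0.0064$ to $0.0041$ and raises the worst-group violation from $0.04$ to $0.25$.

## 4 Discussion and Concluding Remarks

An upper bound on a fairness violation can decrease while the violation itself increases. For ERMI we have determined when and by how much this happens at the optimum. The threshold and the exponent depend neither on the base rate nor, after rescaling, on the choice of smooth divergence. The exponent also determines the exact order of the cost of preventing the harm.

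We have not treated non-binary labels, equalized odds, or the critical case $\lambda f''(1)=1$ for general $f$. With more than two classes, the factor $\phi(F)$ in (1) becomes a matrix, and the threshold may depend on the number of classes.

## Broader Impact and Limitations

These are worst-case results about exact minimizers. We have not measured how often amplification occurs on real data, and the results do not contradict the experiments of Lowy et al. Our upper bounds assume an unrestricted model, and Theorem 3 ignores the error of estimating $\eta$ and $F_\lambda$. The practical lesson is to compare each group's rate before and after regularization, including groups that were treated fairly to begin with.

## References

- S. Baharlouei, S. Patel, M. Razaviyayn. $f$-FERM: A scalable framework for robust fair empirical risk minimization. *ICLR*, 2024.
- M. Crouzeix, V. Thomée. The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. *Math. Comp.*, 1987.
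- A. Figà-Talamanca, M. Picardello. *Harmonic Analysis on Free Groups*. Dekker, 1983.
- M. Haase. Form inequalities for symmetric contraction semigroups. arXiv:1503.02895, 2015.
- T. Kamishima, S. Akaho, J. Sakuma. Fairness-aware learning through regularization approach. *ICDM Workshops*, 2011.
- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.
- F. Khani, A. Raghunathan, P. Liang. Maximum weighted loss discrepancy. arXiv:1906.03518, 2019.
- Z. Lipton, J. McAuley, A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.
- V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. AMS*, 1995.
- A. Lowy, S. Baharlouei, R. Pavan, M. Razaviyayn, A. Beirami. A stochastic optimization framework for fair risk minimization. *TMLR*, 2022.
- M. Martín, J. Merí, M. Popov. On the numerical index of real $L_p(\mu)$-spaces. *Israel J. Math.*, 2011.
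- J. Mary, C. Calauzènes, N. El Karoui. Fairness-aware learning for continuous attributes and treatments. *ICML*, 2019.
- A. Menon, R. Williamson. The cost of fairness in binary classification. *FAT\**, 2018.
- L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon, A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.
- D. Wei, K. N. Ramamurthy, F. Calmon. Optimized score transformation for fair classification. *AISTATS*, 2020.

# Appendix

**Contents.** A: Optimality conditions. B: Upper bounds in Theorems 1 and 2. C: Lower bounds in Theorems 1 and 2. D: Proof of Theorem 3. E: Proof of Theorem 4.

Norms are taken with respect to $\mathbb P$. Except in Appendix E, $\Lambda=2\lambda$. Put $\sigma=\phi(\pi)$, $\beta=(1-2\pi)/\sigma$, and
$$\rho(t)=\frac{\phi(\pi+t)}{\sigma}=1+\beta t-\frac{t^2}{\sigma}.$$
Then $\rho(t)>0$ exactly when $\pi+t\in(0,1)$. Expanding both sides gives
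$$t\rho(t')-t'\rho(t)=(t-t')(1+tt'/\sigma).\tag{3}$$

## A Optimality Conditions

**Proof of Proposition 1.** The function $t\mapsto-\eta\log t-(1-\eta)\log(1-t)$ has second derivative at least $1$. So $\mathcal L$ is $1$-strongly convex on $L^2$, and it is lower semicontinuous by Fatou's lemma. The penalty is an $f$-divergence between two laws on a finite set, both affine in $F$. It is therefore convex and lower semicontinuous. The classifiers form a closed, bounded, convex subset of $L^2$. Hence a unique minimizer exists, and
$$J_\lambda(F)\ge J_\lambda(F_\lambda)+\tfrac12\|F-F_\lambda\|_2^2.\tag{4}$$
The minimizer has finite loss, so $0<q_{F_\lambda}<1$.

By Definition 1, the derivative of $D$ at $F$ in a direction $U(X)$ is
$$\frac{2\,\mathbb E[U\,(r_F(S)-q_F)]-(1-2q_F)D(F)\,\mathbb EU}{\phi(q_F)}=\frac{2}{\phi(q_F)}\,\mathbb E[U\,(r_F(S)-\theta_F)].\tag{5}$$
Take $U=\psi(X)\phi(F)$ with $|\psi|\le1$. For $|t|\le\frac12$, the function $F+tU$ is a classifier, and
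$$\mathcal L(F+tU)-\mathcal L(F)=-\mathbb E\big[Y\log(1+t\psi(1-F))+(1-Y)\log(1-t\psi F)\big].$$
The derivative at $t=0$ is $\mathbb E[\psi(F-\eta)]$. Setting the derivative of $J_\lambda$ to zero for every $\psi$ gives (1). Conversely, for finite $X$ and $0<F<1$, equation (1) says that the gradient of the convex function $J_\lambda$ vanishes. ∎

For a $\delta$-balanced distribution and $F=F_\lambda$, define
$$w(s)=r_F(s)-\pi,\qquad v(X)=\mathbb E[w(S)\mid X],\qquad a(X)=\phi(F(X))/\sigma.$$
Note that $\operatorname{dp}(F)\le2\|w\|_\infty$.

**Lemma 1.** *The quantities $\|F-\eta\|_2$, $|q_F-\pi|$ and $|\theta_F-\pi|$ are at most $C\delta$. Moreover, almost surely and for every $s$,*
$$|F-\eta+\Lambda av|\le C\delta,\tag{6}$$
$$\big|w(s)+\Lambda\,\mathbb E[av\mid S=s]\big|\le C\delta,\qquad 0\le\mathbb E[a\mid S=s]\le\rho(w(s)).\tag{7}$$

*Proof.* We have $D(\eta)\le\delta^2/\phi(q_\eta)\le C\delta^2$. Pinsker's inequality and $J_\lambda(F)\le J_\lambda(\eta)$ give
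$$2\|F-\eta\|_2^2+\lambda D(F)\le\lambda D(\eta)\le C\delta^2.$$
This proves the first sentence. Substituting into (1) gives (6), and averaging (6) over group $s$ gives the first part of (7). The second part is Jensen's inequality for the concave function $\phi$. ∎

**Proof of Remark 1.** Let $d=\operatorname{dp}(F)\le\operatorname{gap}(F)$. Then $|\theta_F-q_F|\le Cd^2$, and $0\le\mathbb E[\phi(F)\mid S=s]/\phi(q_F)\le1+Cd$. Also, $\mathbb E[r_F(S)-q_F\mid X]$ lies in an interval of length $\operatorname{gap}(F)$ that contains $0$. Averaging (1) over each group therefore gives
$$\operatorname{gap}(\eta)\le(1+\Lambda+Cd)\operatorname{gap}(F).$$
For $\lambda\le1/2$, Theorem 2 gives $d\le C\delta^{1/3}$. For the second claim, if $S$ is a function of $X$, then $v=w(S)$, and (7) gives $|w(s)|\le C\delta$. ∎

## B Upper Bounds in Theorems 1 and 2

### B.1 Attainable rates lie in $I_\lambda$

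Take $\delta_n$-balanced distributions with $\delta_n\to0$. Pass to a subsequence along which $\max_s w(s)_+\to A$ and $\max_s(-w(s))_+\to B$. Apply (7) at the groups where $w$ is largest and smallest. Since $v$ is an average of $w$, in the limit
$$A\le\Lambda\rho(A)B,\qquad B\le\Lambda\rho(-B)A.$$
Either $A=B=0$, and we are done, or both are positive. In the second case, adding the inequalities and using (3) gives $1\le\Lambda(1-AB/\sigma)$. Thus $\Lambda>1$ and $\Lambda AB\le(\Lambda-1)\sigma$. It follows that
$$A^2\le\Lambda AB\,\rho(A)\le(\Lambda-1)\,\phi(\pi+A),$$
so $\pi+A\in I_\lambda$. In the same way $\pi-B\in I_\lambda$. The set $I_\lambda$ is an interval, so it contains every limit of group rates. ∎

### B.2 An endpoint estimate for a linear system

**Lemma 2.** *Let $\mu$ be a finite, strictly positive measure on the groups, and let $\nu$ be a finite measure on pairs $(x,s)$. Suppose that bounded functions $z(s)$, $g(s)$ and $y(x)$ satisfy*
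$$\int(y-z)\,\psi(x)\,d\nu=0\quad\text{for all bounded }\psi,\tag{8}$$
$$z(s)\mu(s)+\Lambda\int_{\{S=s\}}y\,d\nu=g(s)\mu(s)\quad\text{for all }s.\tag{9}$$
*Put $\omega(s)=\nu(S=s)/\mu(s)$ and $\Gamma=|g|+(\omega-1)_+|z|$. If $\Lambda\ge1$, $p\ge2$ and $\sqrt\Lambda M_p\le1$, then*
$$(1-\sqrt\Lambda M_p)\int|z|^p\,d\mu\le\int\Gamma|z|^{p-1}d\mu,\tag{10}$$
$$T^{p-2}\int_{\{|z|\ge2\sqrt\Lambda\,T\}}z^2\,d\mu\le2\int\Gamma|z|^{p-1}d\mu\qquad\text{for all }T>0.\tag{11}$$

*Proof.* For $T\in(0,\infty]$, let $h(t)=\min\{|t|,T\}^{p-2}$, with $h\equiv1$ if $p=2$. Put $u=\sqrt\Lambda\,y$. Multiply (9) by $zh(z)$, sum over $s$, and add (8) with $\psi=\sqrt\Lambda\,uh(u)$. The result is
$$\int Q(z,u)\,d\nu+\int(1-\omega)z^2h(z)\,d\mu=\int g\,zh(z)\,d\mu,$$
where
$$Q(z,u)=z^2h(z)+u^2h(u)+\sqrt\Lambda\,zu\,\big(h(z)-h(u)\big).$$
Suppose that $Q(z,u)\ge\Psi(z)\ge0$ for all real $z,u$. Then also $z^2h(z)=Q(z,0)\ge\Psi(z)$. Since $\omega+(1-\omega)_+\ge1$ and $h(z)\le|z|^{p-2}$, we obtain
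$$\int\Psi(z)\,d\mu\le\int\Gamma|z|^{p-1}d\mu.$$

It remains to find such functions $\Psi$. Let $\ell=\max\{|z|,|u|\}>0$ and $t\ell=\min\{|z|,|u|\}$. The ratio $j=h(t\ell)/h(\ell)$ lies in $[t^{p-2},1]$. Hence
$$\frac{Q(z,u)}{\ell^2h(\ell)}\ge1+t^2j-\sqrt\Lambda\,t(1-j)\ge1+t^p-\sqrt\Lambda\,(t-t^{p-1})\ge1-\sqrt\Lambda M_p\ge0.$$
With $T=\infty$ we may take $\Psi(z)=(1-\sqrt\Lambda M_p)|z|^p$, which proves (10).

Now let $T<\infty$ and $|z|\ge2\sqrt\Lambda\,T$. If $|u|\ge T$, the last term of $Q$ vanishes. Otherwise its absolute value is at most $\sqrt\Lambda\,|z|T^{p-1}\le\frac12z^2T^{p-2}$. Since $Q\ge0$ everywhere, we may take $\Psi(z)=\frac12T^{p-2}z^2\,\mathbf 1\{|z|\ge2\sqrt\Lambda\,T\}$. This proves (11). ∎

### B.3 A change of variables

The bound $\rho(w)$ in (7) can exceed $1$ by a constant when $\pi\ne1/2$. The following substitution removes this excess. Let $\gamma=\Lambda\beta/(1+\Lambda)$. For $t\in[-\pi,1-\pi]$ we have $1+\beta t\ge\rho(t)\ge0$, and so
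$$\frac1{1+\Lambda}\le1+\gamma t\le C.$$
Define
$$z=\frac{w}{1+\gamma w},\qquad y=\frac{v}{1+\gamma v},$$
$$\mu(s)=(1+\gamma w(s))^2\,\mathbb P(S=s),\qquad d\nu=a\,(1+\gamma v)(1+\gamma w)\,d\mathbb P.$$
Then $|z|\asymp|w|$ and $\mu(s)\asymp\mathbb P(S=s)$. The map $t\mapsto t/(1+\gamma t)$ is increasing, so $\|y\|_\infty\le\|z\|_\infty$.

**Lemma 3.** *These objects satisfy (8) and (9), with $|g|\le C\delta$ and $\omega\le1-cz^2+C\delta$. In particular, $\Gamma\le C\delta$.*

*Proof.* We have $(y-z)(1+\gamma v)(1+\gamma w)=v-w$. The integral in (8) is therefore $\mathbb E[a\psi\,(v-w)]=0$. The left side of (9) equals
$$\mathbb P(S=s)\,(1+\gamma w(s))\,\big(w(s)+\Lambda\mathbb E[av\mid S=s]\big),$$
so $|g|\le C\delta$ by (7). Finally, by (7) and the identity $\beta-\gamma/\Lambda=\gamma$,
$$\omega=\frac{\mathbb E[a\mid S]+\gamma\,\mathbb E[av\mid S]}{1+\gamma w}\le\frac{\rho(w)-\gamma w/\Lambda}{1+\gamma w}+C\delta=1-\frac{w^2}{\sigma(1+\gamma w)}+C\delta.\qquad∎$$

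### B.4 Proof of the upper bounds in Theorem 2

Let $Z=\|z\|_\infty$. Then $Z\le C$ and $\operatorname{dp}(F_\lambda)\le CZ$. At a group where $|z|=Z$, equation (9) gives $Z\le C\delta+\Lambda\omega Z$. By Lemma 3,
$$(1-\Lambda)Z+cZ^3\le C\delta.$$
Thus $Z\le C\delta$ if $\Lambda<1$, and $Z\le C\delta^{1/3}$ if $\Lambda=1$.

If $\Lambda\ge1$ and $\sqrt\Lambda M_p<1$, then (10) and Hölder's inequality give
$$\|z\|_p\le\frac{C\delta}{1-\sqrt\Lambda M_p},\tag{12}$$
where $C$ does not depend on $p$.

*The case $\Lambda=1$.* We claim that
$$1-M_p\ge\min_{0\le t\le1}(1-t+t^{p-1})\ge\frac{\log p}{4p}.$$
The first inequality drops the denominator in $M_p$. For the second, if $1-t<\frac{\log p}{4p}$, then $t^{p-1}\ge e^{-2p(1-t)}\ge p^{-1/2}\ge\frac{\log p}{4p}$. Now take $p=\log k$ in (12). Every group has mass at least $1/k$, so
$$Z\le k^{1/p}\|z\|_p\le C\delta\,\frac{\log k}{\log\log k}.$$

*The case $\Lambda>1$.* Apply (12) with the exponent $\max\{2,p_*-1\}$, which is less than $p_*$. This gives $\mathbb E|z|^{p_*-1}\le C\delta^{p_*-1}$. Then apply (11) with $p=p_*$. Since $|z|\asymp|w|$, rescaling $T$ yields
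$$\mathbb E\big[w^2\,\mathbf 1\{|w|\ge T\}\big]\le C\delta^{p_*}T^{2-p_*}\qquad\text{for all }T>0.\tag{13}$$
This implies (2). Taking $T=\|w\|_\infty$ in (2) gives $\|w\|_\infty\le C\delta k^{1/p_*}$. Also $\operatorname{dp}\le1$ always. ∎

## C Lower Bounds in Theorems 1 and 2

### C.1 The construction

We choose the classifier first, and then choose labels that make it optimal.

**Lemma 4.** *Let $(X,S)$ take finitely many values, and let $F=\pi+\xi$ have values in $(0,1)$. Put $w=\mathbb E[\xi\mid S]$, $v=\mathbb E[w\mid X]$, and*
$$e=\xi+\Lambda\rho(\xi)v,\qquad\Delta=\|e\|_\infty+\mathbb E|\xi|.$$
*If $\Delta\le c$, there is a conditional law of $Y$ for which $F=F_\lambda$ and $\|\eta-\pi\|_\infty\le C\Delta$.*

*Proof.* We have $|q_F-\pi|\le\Delta$ and $D(F)\le C\,\mathbb Ew^2\le C\,\mathbb E|\xi|$. Hence $|\theta_F-\pi|\le C\Delta$. Define $\eta$ by (1). Then $\eta=\pi+e+O(\Delta)$, which lies in $(0,1)$ for small $\Delta$. Given $(X,S)$, draw $Y$ from the Bernoulli law with mean $\eta(X)$, and apply Proposition 1. ∎

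**The chain.** Fix $K>1$ and $n\ge1$, and put $\epsilon=1/(1+K)$. Let $X$ and $S$ take values in $\{0,\dots,n\}$. Give the pair $(S,X)=(t,t)$ weight $K^{2t}$. For $t<n$, give the pair $(S,X)=(t+1,t)$ weight $K^{2t+1}$. Normalize these weights. Group $0$ is the smallest, and
$$\mathbb P(S=0)\ge(1-K^{-1})K^{-2n},\qquad \mathbb P(X<n)\le K^{-1},\qquad\mathbb P(X=t)\le(1+K)K^{-2(n-t)}.\tag{14}$$
With the convention $\xi_{-1}=\xi_0$, we have $w_t=\epsilon\xi_{t-1}+(1-\epsilon)\xi_t$ and $v_n=w_n$. For $t<n$,
$$v_t=\epsilon w_t+(1-\epsilon)w_{t+1}=\epsilon^2\xi_{t-1}+2\epsilon(1-\epsilon)\xi_t+(1-\epsilon)^2\xi_{t+1}.\tag{15}$$
In particular, group $0$ has acceptance rate $\pi+\xi_0$, and
$$\Delta\le\max_{t<n}\big|\xi_t+\Lambda\rho(\xi_t)\xi_{t+1}\big|+C|\xi_n|+CK^{-1}\max_t|\xi_t|.\tag{16}$$

### C.2 Every rate in $I_\lambda$ is attainable

The rate $\pi$ is attained with $\eta\equiv\pi$, and the set of attainable rates is closed. So it suffices to treat $\Lambda>1$ and a rate $\pi+\xi_0$ with $0<\xi_0^2<(\Lambda-1)\sigma\rho(\xi_0)$. Define
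$$\xi_{t+1}=-\frac{\xi_t}{\Lambda\rho(\xi_t)},\qquad\kappa_t=\Lambda-1-\frac{\Lambda|\xi_t\xi_{t+1}|}{\sigma}.$$
By assumption, $\rho(\xi_0)>0$ and $\kappa_0>0$. Suppose inductively that $\xi_t\neq0$, $\rho(\xi_t)>0$ and $\kappa_t\ge\kappa_0$. Then $\xi_t$ and $\xi_{t+1}$ have opposite signs, and (3) gives
$$\Lambda\rho(\xi_{t+1})|\xi_t|=|\xi_{t+1}|+\kappa_t\big(|\xi_t|+|\xi_{t+1}|\big)\ge(1+\kappa_0)|\xi_{t+1}|.$$
Hence $\rho(\xi_{t+1})>0$, $|\xi_{t+2}|\le|\xi_t|/(1+\kappa_0)$, and $\kappa_{t+1}\ge\kappa_t$. Thus $\pi+\xi_t\in(0,1)$ for all $t$, and $\xi_t\to0$.

The first term of (16) vanishes for this sequence, so $\Delta\to0$ as $n,K\to\infty$. Lemma 4 completes the proof of Theorem 1. ∎

### C.3 Proof of the lower bounds in Theorem 2

First let $X=S$ be uniform on two points, and let $\xi=\pm c\delta$. Lemma 4 gives $V_\lambda(k,\delta)\ge c\delta$. This settles the case $\Lambda<1$, and all cases with bounded $k$. From now on we assume that $k$ exceeds a large constant.

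*The case $\Lambda=1$.* Let $n$ be the largest integer with $2n^{2n}\le k$, so that $n\asymp\log k/\log\log k$. Take $K=n$. By (14), all groups have mass at least $1/k$. With $\gamma=\beta/2$ and a small constant $c_0$, put
$$b=c_0\min\{n\delta,\delta^{1/3}\},\qquad z_t=(-1)^t\Big(1-\frac tn\Big)b,\qquad\xi_t=\frac{z_t}{1-\gamma z_t}.$$
Then $\xi_n=0$, $\xi_0\ge2b/3$, and $|\xi_t|\le2b$. Also,
$$\xi_t+\rho(\xi_t)\xi_{t+1}=\frac{z_t+z_{t+1}}{(1-\gamma z_t)(1-\gamma z_{t+1})}-\frac{\xi_t^2\xi_{t+1}}{\sigma}=O\Big(\frac bn+b^3\Big).$$
By (16), $\Delta\le Cc_0\delta$. For small $c_0$, Lemma 4 gives a $\delta$-balanced distribution. On it,
$$\operatorname{dp}(F_\lambda)\ge\xi_0-\mathbb E|\xi|\ge\frac{2b}3-\frac{2b}n\ge\frac b3.$$

*The case $\Lambda>1$.* Write $p=p_*(\Lambda)$, and let $\tau\in(0,1)$ attain the maximum that defines $M_p$. Take $K=\tau^{-p}$, so that $\epsilon=\tau^p/(1+\tau^p)$. Start from a small $\xi_{-1}=\xi_0>0$, and determine $\xi_{t+1}$ from the equation
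$$\xi_t+\Lambda\rho(\xi_t)v_t=0,\tag{17}$$
with $v_t$ given by (15). This defines a smooth map $(\xi_{t-1},\xi_t)\mapsto(\xi_t,\xi_{t+1})$ near its fixed point $0$. The eigenvalues of its Jacobian at $0$ solve
$$\zeta+\Lambda\big(\epsilon+(1-\epsilon)\zeta\big)^2=0.$$
At $\zeta=-\tau^2$, the left side is $-\tau^2+\Lambda\tau^2M_p^2=0$. The product of the roots is $\epsilon^2/(1-\epsilon)^2=\tau^{2p}$. So the other root is $-\tau^{2p-2}$, which has smaller modulus because $p>2$.

Let $N_t$ be the maximum norm of $(\xi_{t-1},\xi_t)$ in an eigenbasis. Near $0$ we have $N_{t+1}\le\tau^2(1+CN_t)N_t$. For small $\xi_0$, the sequence $N_t$ therefore decays geometrically, and $\prod_t(1+CN_t)\le2$. Consequently,
$$|\xi_t|\le C\tau^{2t}\xi_0\qquad\text{for all }t.$$
By (17), $e_t=0$ for $t<n$, while $|e_n|\le C\tau^{2n}\xi_0$. By (14),
$$\mathbb E|\xi|\le C\xi_0\sum_{t=0}^n\tau^{2p(n-t)+2t}\le C\tau^{2n}\xi_0.$$

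Choose the largest $n$ with $(1-\tau^p)\tau^{2np}\ge1/k$. Then all groups have mass at least $1/k$, and $\Delta\le Ck^{-1/p}\xi_0$. Take $\xi_0=c_0\min\{1,\delta k^{1/p}\}$ with $c_0$ small. Lemma 4 gives a $\delta$-balanced distribution with $\operatorname{dp}(F_\lambda)\ge\xi_0-\Delta\ge\xi_0/2$. ∎

## D Proof of Theorem 3

(a) The bound on the rates follows from $|F_\lambda^R-\eta|\le R\delta$. Pointwise, $F^R_\lambda$ lies between $F_\lambda$ and $\eta$, and $\eta$ minimizes the convex conditional loss. So the loss does not increase.

By (6), $|F_\lambda-\eta|\le C_1(|v|+\delta)$ for some constant $C_1$. If $R<2C_1$, it suffices to note that
$$D(F_\lambda^R)\le C\big(\delta^2+\|F_\lambda-\eta\|_2^2\big)\le C\delta^2.$$
Otherwise, put $T=R\delta/(2C_1)\ge\delta$ and $U=F^R_\lambda-F_\lambda$. Then
$$|U|=(|F_\lambda-\eta|-R\delta)_+\le C_1(|v|-T)_+.$$
By Lemma 1, the overall rate is $\pi+O(\delta)$ on the whole segment from $F_\lambda$ to $F^R_\lambda$. Differentiating the quotient in Definition 1 twice shows that the second derivative of $D$ along this segment is at most $C\|U\|_2^2$. Taylor's theorem and (5) give
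$$D(F^R_\lambda)-D(F_\lambda)\le C\,\mathbb E\big[|U|(|v|+\delta)+U^2\big]\le C\,\mathbb E\big[|v|(|v|-T)_+\big].$$
The function $t\mapsto|t|(|t|-T)_+$ is convex. By Jensen's inequality and (13), the last expectation is at most
$$\mathbb E\big[w^2\,\mathbf 1\{|w|\ge T\}\big]\le C\delta^2R^{2-p_*}.$$

(b) Apply Theorem 2 with $k=CR^{p_*}$ for a large constant $C$. If $R\delta\le c$, we obtain a $\delta$-balanced distribution with $\operatorname{dp}(F_\lambda)\ge8R\delta$. Some group $s$, of mass at least $1/k$, then has $|r_{F_\lambda}(s)-\pi|\ge4R\delta$. Every $F$ as in the statement has $|r_F(s)-r_{F_\lambda}(s)|\ge2R\delta$. Hence $\|F-F_\lambda\|_2^2\ge4R^2\delta^2/k$, and (4) finishes the proof. ∎

## E Proof of Theorem 4

Here $\Lambda=\lambda f''(1)$. We have $D_f(F)=\mathbb E\,G(r_F(S),q_F)$, where
$$G(r,q)=qf\Big(\frac rq\Big)+(1-q)f\Big(\frac{1-r}{1-q}\Big),$$
extended to the boundary by lower semicontinuity. Existence, uniqueness and (4) hold as before. Near $(\pi,\pi)$, the function $G$ is $C^3$. On the diagonal, $G=G_r=G_q=0$ and $G_{rr}=f''(1)/\phi(q)$. Hence
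$$H(t):=\frac{\sigma\,G_r(\pi+t,\pi)}{f''(1)}$$
is $C^2$ near $0$ and satisfies $H(t)=t+O(t^2)$.

Write $w=r_F-\pi$. If $\|w\|_\infty$ is below a small constant, the proof of Proposition 1 gives the optimality condition
$$\eta=F+\lambda\phi(F)\Big\{\mathbb E[G_r(r_F(S),q_F)\mid X]+\mathbb E\,G_q(r_F(S),q_F)\Big\}.$$
This condition is again sufficient for finite $X$ and $0<F<1$. We have $|q_F-\pi|\le\mathbb E|w|$ and $|G_q(r,q)|\le C|r-q|$. So the right side equals
$$F+\Lambda\,\frac{\phi(F)}\sigma\,\mathbb E[H(w(S))\mid X]+O(\mathbb E|w|).\tag{18}$$

*Lower bounds.* By (18), Lemma 4 holds for small $\|\xi\|_\infty$ with $v=\mathbb E[H(w)\mid X]$. The two-point example gives the lower bound $c\delta$. For $\Lambda>1$, use (17) with $v_t=\epsilon H(w_t)+(1-\epsilon)H(w_{t+1})$. Since $H'(0)=1$, this defines a $C^2$ recursion near $0$ with the same Jacobian as before. The rest of the argument in Appendix C.3 is unchanged.

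*Upper bounds.* Let $F$ be the minimizer for a weight $\lambda'\in[0,\lambda]$. As in Lemma 1, $D_f(\eta)\le C\delta^2$ and $\|F-\eta\|_2\le C\delta$, so $\mathbb E|w|\le C\delta$.

Suppose for now that $\|w\|_\infty\le c_0$, for a small constant $c_0$. Put
$$z=H(w),\qquad y=\mathbb E[z\mid X],\qquad\mu(s)=\frac{w(s)}{z(s)}\,\mathbb P(S=s),\qquad d\nu=\frac{\lambda'}{\lambda}\,\frac{\phi(F)}\sigma\,d\mathbb P,$$
with $w/z=1$ when $w=0$. Then (8) holds. Averaging (18) for the weight $\lambda'$ over each group gives (9) with $|g|\le C\delta$. Moreover, $\omega\le\rho(w)z/w\le1+C|z|$. Let $Z=\|z\|_\infty$.

If $\Lambda<1$, then (9) gives $Z\le C\delta+\Lambda(1+CZ)Z$. Thus $Z\le C\delta$ when $c_0$ is small.

If $\Lambda>1$, let $p=p_*(\Lambda)$ and $N=\sup_{T>0}T^p\,\mathbb P(|z|\ge T)$. Integrating the tail gives $\mathbb E|z|^{p-1}\le pN^{1-1/p}$ and $\mathbb E|z|^{p+1}\le(p+1)ZN$. Since $\Gamma\le C(\delta+z^2)$, inequality (11) yields
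$$N\le C\delta N^{1-1/p}+CZN.$$
For small $c_0$ the last term is at most $N/2$. Then $N\le C\delta^p$, and so $Z\le C\delta k^{1/p}$.

We have shown, uniformly in $\lambda'\in[0,\lambda]$, that $\|w\|_\infty\le c_0$ implies $\|w\|_\infty\le b$. Here $b=C\delta$ if $\Lambda<1$, and $b=C\delta k^{1/p}$ if $\Lambda>1$. If $b\ge c_0$, the theorem's bound follows from $\operatorname{dp}\le1$. So assume $b<c_0$.

Adding (4) for two weights $\lambda_1,\lambda_2$, and using $0\le D_f(F_{\lambda_i})\le D_f(\eta)$, gives
$$\|F_{\lambda_1}-F_{\lambda_2}\|_2^2\le|\lambda_1-\lambda_2|\,D_f(\eta).$$
Since there are finitely many groups, $\|w\|_\infty$ is continuous in $\lambda'$. It is at most $\delta<c_0$ at $\lambda'=0$, and it never takes a value in $(b,c_0]$. It is therefore at most $b$ at $\lambda'=\lambda$. ∎
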